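# The Price of Hiding the Sample in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In parameter-based policy optimization, an agent selects a Gaussian hyperpolicy, samples policy parameters from it, and receives a return. Importance sampling methods such as OPTIMIST use the sample, whereas bandit methods such as GP-UCB use the return alone. We determine the cost of discarding the sample, for arbitrary bounded returns and hyperpolicy means in a $d$-dimensional ball of fixed radius. At a fixed accuracy $\varepsilon$, finding a near-optimal hyperpolicy takes $\Theta(d)$ episodes with the sample and $\widetilde\Theta(d^{\max\{k,2\}})$ episodes without it. Here $k$ is the degree needed to approximate the Gaussian importance weight within $\varepsilon$ in $L^1$ by a polynomial of mean one. This holds at every nontrivial accuracy except those at which $k$ jumps. As $\varepsilon\to0$, the cost without the sample is $\varepsilon^{-2}\binom{d+k}{k}^{1+o(1)}$, uniformly in $d$. Consequently, with $d=(\log T)^b$ parameters and $b\ge1$, hiding the sample turns a regret bound of $T^{1/2+o(1)}$ into a minimax regret of $T^{1-1/(2b)+o(1)}$.

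## 1. Introduction

Online Policy Optimization (PO) can be viewed as a bandit problem whose arms are probability distributions. Papini et al. (2019) observed that the agent sees the outcome drawn from the selected distribution, as well as its payoff. Their algorithm, OPTIMIST, reweights past outcomes to evaluate all arms at once. The outcome was later named the *mediator* (Metelli et al., 2021).

It is not obvious that the mediator helps much with Gaussian hyperpolicies, the case in which OPTIMIST was tested. The expected return is then the Gaussian smoothing of a bounded function. It is extremely regular, and an agent can exploit this without looking at any sampled parameter. In fact, in the linear-quadratic experiments of Papini et al. (2019), which have one or two hyperparameters, GP-UCB (Srinivas et al., 2010) incurs less regret than OPTIMIST while using only the returns. This raises the following question:

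*How well can an agent do if it knows that its hyperpolicies are Gaussian, but never sees the samples?*

We answer it with matching upper and lower bounds. For fixed dimension $d$, the sample saves only a polylogarithmic factor. Once $d$ is a power of $\log T$ larger than one, it changes the exponent of the regret. At fixed accuracy, we obtain the exact exponent of $d$ in the number of episodes. This exponent is determined by the importance weight, although the agent can no longer evaluate that weight.

The main difficulty is the upper bound at fixed accuracy. Polynomials of degree $k$ have about $d^k$ coefficients, and optimizing over a $d$-dimensional set ordinarily costs a further factor $d$. This factor had been removed for quadratic rewards and for certain low-rank rewards (Huang et al., 2021; Rajaraman et al., 2024). We remove it for every bounded return function. The tool is a noisy power method for general tensors, whose iterates can be almost pure noise for most of its run.

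Section 2 fixes the notation, and Section 3 introduces the approximation thresholds that govern the problem. The two feedback models are defined in Section 4. Section 5 describes the algorithms, and Section 6 states the main results. Section 7 compares them with earlier work. All proofs are in Appendix A.

## 2. Preliminaries

This section recalls the policy optimization setting and the Hermite expansion of its importance weights.

### 2.1. Parameter-based policy optimization

Running the policy with parameters $\theta\in\mathbb R^d$ produces a random return in $[-1,1]$, with mean $J(\theta)$. An *instance* specifies the law of this return for each $\theta$. Only measurability is assumed.

In parameter-based PO (Sehnke et al., 2008), $\theta$ is drawn from a hyperpolicy. We consider
$$p_x=\mathcal N(x,I_d),\qquad x\in\mathcal X=\{x\in\mathbb R^d:|x|\le R\},$$
where $|\cdot|$ is the Euclidean norm and $R>0$ is fixed. The exponentiated Rényi divergence satisfies $d_2(p_x\|p_y)=e^{|x-y|^2}\le e^{4R^2}$. Thus the bounded divergence assumption of Papini et al. (2019) holds with a constant independent of $d$.

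The objective is $\mu(x)=\mathbb E_{\theta\sim p_x}[J(\theta)]$, defined on all of $\mathbb R^d$, and $\mu^*=\max_{\mathcal X}\mu$. Every measurable $J:\mathbb R^d\to[-1,1]$ arises from an instance with returns in $\{-1,1\}$: the policy plays the action $\theta$, which leads to a winning state with probability $(1+J(\theta))/2$.

Positive constants $c,C$ may change between occurrences and may always depend on $R$.

### 2.2. Importance weights and Hermite polynomials

Let $Z\sim p_0$, and let $\mathrm{He}_\alpha$ be the Hermite polynomials, normalized by $\mathbb E[\mathrm{He}_\alpha(Z)^2]=\alpha!$. The importance weight of $p_x$ with respect to $p_0$ is
$$w_x(\theta)=e^{\langle x,\theta\rangle-|x|^2/2}=\sum_\alpha \frac{x^\alpha}{\alpha!}\mathrm{He}_\alpha(\theta).$$
For all $x,y\in\mathbb R^d$,
$$\mu(y+x)=\mathbb E[J(y+Z)w_x(Z)],\qquad \partial^\alpha\mu(y)=\mathbb E[J(y+Z)\mathrm{He}_\alpha(Z)].\tag{1}$$

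For a $j$-linear form $A$, let $\|A\|_F$ be its Frobenius norm, and let $\|A\|_{\rm op}$ be the maximum of $|A(v_1,\dots,v_j)|$ over unit vectors. Parseval's identity and (1) give $\sum_j\|\nabla^j\mu(y)\|_F^2/j!\le1$. Hence
$$\|\nabla^j\mu(y)\|_F\le\sqrt{j!}\,,\tag{2}$$
and in particular $\mu$ is $1$-Lipschitz.

Let $\Pi_m$ be the orthogonal projection of $L^2(p_0)$ onto polynomials of degree at most $m$. Its rank is $N(d,m):=\binom{d+m}{m}$. For $x\in\mathcal X$,
$$\|w_x-\Pi_mw_x\|_{L^2(p_0)}\le\tau_m:=\Big(\sum_{j>m}R^{2j}/j!\Big)^{1/2}.\tag{3}$$
Therefore $\mu_m(x):=\langle J,\Pi_mw_x\rangle$ is a polynomial of degree at most $m$, with $|\mu-\mu_m|\le\tau_m$ on $\mathcal X$.

## 3. Polynomial Approximation of the Importance Weight

This section measures how much the objective can improve along a direction in which its first derivatives vanish. Let $G\sim\mathcal N(0,1)$ and $W_r(t)=e^{rt-r^2/2}$. Define the *thresholds*
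$$\varepsilon_k:=\min_{c_1,\dots,c_k}\ \mathbb E\Big|W_R(G)-1-\sum_{j=1}^kc_j\mathrm{He}_j(G)\Big|,\qquad k\ge0.\tag{4}$$
They are positive, nonincreasing and independent of $d$. The first is $\varepsilon_0=2\,\mathbb P(|G|\le R/2)$. The *degree* of an accuracy $\varepsilon>0$ is
$$k(\varepsilon):=\min\{k:\varepsilon_k<\varepsilon\}.$$

**Lemma 1.** *Fix $k\ge0$.*

*(a) There is a constant $C_k$ such that, for every instance, every $y\in\mathbb R^d$, every unit vector $u$ and every $r\in[0,R]$,*
$$\mu(y+ru)-\mu(y)\le\varepsilon_k+C_k\max_{1\le j\le k}|\nabla^j\mu(y)(u,\dots,u)|,$$
*where the maximum is zero if $k=0$.*

*(b) There is a measurable $g:\mathbb R\to[-1,1]$ such that $\phi(t)=\mathbb E[g(t+G)]$ satisfies $\phi^{(j)}(0)=0$ for $1\le j\le k$, and $\phi(R)-\phi(0)=\varepsilon_k$.*

By (a), the arm $0$ is always $\varepsilon_0$-optimal, so only accuracies $\varepsilon<\varepsilon_0$ are of interest.

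For lower bounds we also need objectives that come from *bounded* returns. The next lemma supplies them.

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $l\ge1$ with $|P|\le1$ on $\mathcal X$. There is a measurable $J:\mathbb R^d\to\mathbb R$ such that*
$$\mathbb E[J(x+Z)]=P(x)e^{-|x|^2/4}\ \text{ for all }x,\qquad \|J\|_\infty\le2^d(Cl)^{l/2}.$$

**Lemma 3.** *As $k\to\infty$, both $\log(1/\varepsilon_k)$ and $\log(1/\tau_k)$ are asymptotic to $\frac12k\log k$. Consequently, as $\varepsilon\to0$,*
$$k(\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

## 4. Problem Formalization

In episode $t$, the agent selects $x_t\in\mathcal X$, possibly at random. A parameter $\theta_t\sim p_{x_t}$ is drawn and produces a return $f_t$. We compare two feedback models:

- **Visible sample:** the agent observes $(\theta_t,f_t)$.
- **Hidden sample:** the agent observes only $f_t$.

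The agent knows the family $(p_x)$ in both models.

The *sample complexities* $n_{\rm vis}(\varepsilon,d)$ and $n_{\rm hid}(\varepsilon,d)$ are the smallest budgets of episodes with which some algorithm, on every instance, outputs $\hat x\in\mathcal X$ satisfying $\mu^*-\mu(\hat x)\le\varepsilon$ with probability at least $2/3$.

The *minimax regrets* $\mathrm{Reg}_{\rm vis}(T,d)$ and $\mathrm{Reg}_{\rm hid}(T,d)$ are the infima over algorithms of the worst-case value of $\mathbb E\sum_{t=1}^T(\mu^*-\mu(x_t))$.

Our baseline is essentially due to Papini et al. (2019).

**Proposition 1.** *For $\varepsilon\le1$ and $T\ge2$,*
$$n_{\rm vis}(\varepsilon,d)\le Cd\,\varepsilon^{-2}\log(2/\varepsilon),\qquad \mathrm{Reg}_{\rm vis}(T,d)\le C\sqrt{dT\log T}.$$

## 5. Algorithms

All procedures in this section use only the returns. The first two subsections concern fixed accuracy and large dimension. The third gives an estimator for all regimes.

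### 5.1. Finding a large derivative

A *$B$-oracle* for a $j$-linear form $A$ receives vectors $v_1,\dots,v_j$ of norm at most one. It replies with a fresh $\{-B,B\}$-valued random variable of mean $A(v_1,\dots,v_j)$. One episode almost exactly simulates such an oracle for a derivative of $\mu$.

**Lemma 4.** *Let $1\le j\le k\le M$, $0<\eta<\min\{1/2,R\}$ and $|y|\le R-\eta$. Put $B=(Mk/\eta)^k$. One episode simulates a call to a $B$-oracle for $\nabla^j\mu(y)/\sqrt{j!}$, up to total variation distance $2^{-M}$.*

Write $A_i(v)\in\mathbb R^d$ for the vector obtained by inserting $v_l$ into every slot $l\ne i$ of $A$. Set
$$L=\log d,\qquad \sigma=L^{-4}d^{-(\max\{j,2\}-1)/2}.$$
The operation $\mathrm{Update}(i,v)$ estimates each coordinate of $A_i(v)$ by averaging $\lceil B^2/\sigma^2\rceil$ oracle calls. From the resulting vector $\hat a$, it returns $\hat a/(\sigma+|\hat a|)$.

---

**Algorithm 1** SEARCH

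**Input:** a $B$-oracle for a $j$-linear form $A$ on $\mathbb R^d$, level $\kappa>0$

1. Repeat steps 2–4 for $\lceil L\rceil$ independent runs.
2. For each $i\le j$, set $v_i\leftarrow\mathrm{Update}(i,g)$, where $g$ is a fresh tuple of independent uniform vectors in $\{\pm d^{-1/2}\}^d$.
3. Perform $\lceil\log_2d\rceil$ sweeps. In each, set $v_i\leftarrow\mathrm{Update}(i,v)$ for $i=1,\dots,j$.
4. Estimate $A(v)$ from $\lceil dB^2\rceil$ calls. If the estimate has absolute value at least $2\kappa$, return $v$.
5. If no run returned vectors, return "small".

---

An early iterate may have correlation only $d^{-1/2}\,\mathrm{polylog}(d)$ with the vector it estimates. The analysis therefore follows the unobserved noiseless directions. We show that they perform an almost exact alternating maximization, while their share in the iterates grows geometrically.

**Lemma 5.** *For every $j\ge1$ and $\eta\in(0,1)$, there is $\kappa=\kappa(j,\eta)>0$ with the following property. If $\|A\|_F\le1$ and $B\ge1$, Algorithm 1 makes $O(B^2d^{\max\{j,2\}}\log^{10}d)$ calls. With probability $1-o(1)$ as $d\to\infty$, uniformly in $A$ and $B$, one of the following holds:*

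- *it returns vectors of norm at most one with $|A(v)|\ge\kappa$;*
- *it returns "small", and $\|A\|_{\rm op}<\eta$.*

No symmetry, rank or eigengap condition is imposed on $A$.

### 5.2. Growing a subspace

Algorithm 2 collects the directions found by SEARCH in a subspace $V$. It stops when all derivatives of order at most $k$, taken orthogonally to $V$ at a net of points of $V$, are small. By Lemma 1(a), leaving $V$ can then gain little more than $\varepsilon_k$.

---

**Algorithm 2** GROW

**Input:** degree $k$, tolerance $\eta$

1. Set $V=\{0\}$, $\kappa_*=\min_{j\le k}\kappa(j,\eta)$ and $Q=\lceil e^{R^2}/\kappa_*^2\rceil+1$.
2. Let $Y$ be a smallest $\eta$-net of $\{y\in V:|y|\le R-\eta\}$.
3. For each $y\in Y$ and $1\le j\le k$, run SEARCH at level $\kappa(j,\eta)$ on the restriction of $\nabla^j\mu(y)/\sqrt{j!}$ to $V^\perp$, using Lemma 4.
4. If some search returned vectors and step 3 has been executed fewer than $Q$ times, add the vectors of one such search to $V$ and go to step 2.
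5. Play each $y\in Y$ for $d$ episodes, and output the one with the largest average return.

---

### 5.3. Estimation by experimental design

For small $\varepsilon$ we use a regularized optimal design, following Camilleri et al. (2021), with the importance weights as features.

**Lemma 6.** *Let $S\subset\mathcal X$ be finite, $m\ge1$ and $\alpha,\delta\in(0,1)$. With at most $CN(d,m)\alpha^{-2}\log(2|S|/\delta)$ episodes, all played in $S$, one can compute estimates such that, with probability at least $1-\delta$,*
$$\max_{x\in S}|\hat\mu(x)-\mu(x)|\le\alpha+2\tau_m.$$

## 6. Sample Complexity and Regret Analysis

### 6.1. Fixed accuracy

Our first result identifies the exponent of the dimension.

**Theorem 1.** *Let $k\ge1$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, and put $\bar k=\max\{k,2\}$. There are $c,C>0$, depending only on $R$ and $\varepsilon$, such that for all sufficiently large $d$,*
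$$c\,d^{\bar k}\le n_{\rm hid}(\varepsilon,d)\le C\,d^{\bar k}(\log d)^{2k+10},\qquad c\,d\le n_{\rm vis}(\varepsilon,d)\le C\,d.$$
*The upper bound on $n_{\rm hid}$ is attained by Algorithm 2. With hidden samples, an algorithm that chooses all its episodes in advance needs at least $c\,d^{k+1}$ of them.*

Beyond the value $2$, the exponent therefore rises by one at each threshold, and it is unbounded as $\varepsilon\to0$. No hidden-sample algorithm has sample complexity polynomial in $d$ and $1/\varepsilon$. With visible samples, playing the single arm $0$ already achieves linear dependence on $d$.

### 6.2. High accuracy

The constants in Theorem 1 deteriorate quickly as $\varepsilon$ decreases. The next result covers this regime in every dimension.

**Theorem 2.** *Let $k=k(\varepsilon)$. As $\varepsilon\to0$, uniformly over $d\ge1$,*
$$n_{\rm hid}(\varepsilon,d)=\varepsilon^{-2}\binom{d+k}{k}^{1+o(1)}.$$
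*For fixed $d$ and small $\varepsilon$, more precisely, $c_d\,k^d\le\varepsilon^2n_{\rm hid}(\varepsilon,d)\le C_d\,k^d\log k$.*

### 6.3. Regret

**Theorem 3.** *Let $b=\max\{1,\log d/\log\log T\}$. As $T\to\infty$, uniformly over $d\ge1$,*
$$\mathrm{Reg}_{\rm hid}(T,d)=T^{\,1-\frac1{2b}+o(1)}.$$

For $d\le\log T$, the returns alone suffice for regret $T^{1/2+o(1)}$. This is consistent with the good behavior of GP-UCB in low-dimensional experiments. For $d=\log^2T$, the best possible regret is $T^{3/4+o(1)}$. When $d$ exceeds every power of $\log T$, it is $T^{1-o(1)}$. With visible samples, Proposition 1 gives $T^{1/2+o(1)}$ whenever $d=T^{o(1)}$.

## 7. Related Works

**Mediator Feedback.** The visible model is that of Papini et al. (2019) and Metelli et al. (2021). The closest earlier separation is due to Eldowa et al. (2024). For a particular family of $N$ policies on a finite outcome space, they show that linear bandit feedback forces regret of order $\sqrt{NT}$, even when similar policies make mediator feedback much easier. We treat Gaussian hyperpolicies, for which the returns alone do generalize across arms, and determine how far this goes. Montenegro et al. (2026) discuss the bias that adaptive sampling causes in the balance heuristic. Our proof of Proposition 1 avoids it by using blocks of independent samples.

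**Kernel Bandits.** For the squared exponential kernel in fixed dimension, Srinivas et al. (2010) and Scarlett et al. (2017) locate the regret at $\sqrt T$ times a power of $\log T$. On the sphere, Iwazaki (2026) obtains a lower bound involving powers of $\log T/\log\log T$, of the same form as ours for fixed $d$. Those results concern a Hilbert norm ball and treat $d$ as a constant. Ours concern bounded returns and allow $d$ to grow at any rate. Lemma 6 and its use in phased elimination adapt Camilleri et al. (2021).

**Polynomial and Ridge Bandits.** Lattimore & Hao (2021) and Huang et al. (2021) showed that adaptivity saves a factor $d$ for quadratic rewards and for structured low-rank polynomials. Huang et al. use noisy power iterations, and Rajaraman et al. (2024) characterize the initial cost of learning ridge functions. The $d^k$ barrier for a ridge function vanishing to order $k$ comes from this line of work. Algorithm 1 is a noisy version of the higher-order power method (De Lathauwer et al., 2000). What Lemma 5 adds is the $\widetilde O(d^j)$ guarantee, for $j\ge2$, under a Frobenius bound alone.

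**Learning under Gaussian Marginals.** Diakonikolas et al. (2021) relate $L^1$ approximation degree to statistical query complexity, using the duality behind Lemma 1(b). Growing a subspace by conditioning on known directions appears in multi-index learning (Abbe et al., 2023; Diakonikolas et al., 2025). Our termination proof is an energy increment in the style of Frieze & Kannan (1999). In our problem, the approximation degree gives the exact exponent of an information-theoretic complexity, with no restriction on the algorithm.

## 8. Conclusion

With Gaussian hyperpolicies, discarding the sampled parameters costs about as much as having one arm for each monomial of degree at most $k(\varepsilon)$. This is mild in fixed dimension, and it changes the regret exponent once the dimension is a power of $\log T$ larger than one. Our bounds leave a polylogarithmic gap in Theorem 1, and they do not determine the exponent when $\varepsilon$ equals a threshold. They also keep $R$ fixed. A radius that grows with $d$ remains to be studied.

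## A. Proofs

We repeatedly use that a ball of radius $R$ in dimension $d$ has an $h$-net of size at most $(1+2R/h)^d$.

### A.1. Proofs for Sections 3 and 4

**Proof of Lemma 1.** (a) Let $c_1,\dots,c_k$ attain (4), and put $\rho=r/R$. Let $G'=\rho G+\sqrt{1-\rho^2}\,G''$, where $G''$ is an independent standard Gaussian. Then
$$\mathbb E[W_R(G')\mid G]=W_r(G),\qquad \mathbb E[\mathrm{He}_j(G')\mid G]=\rho^j\mathrm{He}_j(G).$$
By Jensen's inequality, the function $e=W_r-1-\sum_jc_j\rho^j\mathrm{He}_j$ satisfies $\mathbb E|e(G)|\le\varepsilon_k$. By (1),
$$\mathbb E[J(y+Z)\,e(\langle u,Z\rangle)]=\mu(y+ru)-\mu(y)-\sum_{j=1}^kc_j\rho^j\nabla^j\mu(y)(u,\dots,u).$$
The left side is at most $\varepsilon_k$, so the claim holds with $C_k=\sum_j|c_j|$.

(b) The threshold $\varepsilon_k$ is the Gaussian $L^1$ distance from $W_R-1$ to the span of $\mathrm{He}_1,\dots,\mathrm{He}_k$. By the Hahn–Banach theorem, some $g$ with $\|g\|_\infty\le1$ annihilates this span and satisfies $\mathbb E[g(G)(W_R(G)-1)]=\varepsilon_k$. Now apply (1) in dimension one. ∎

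**Proof of Lemma 2.** We first bound $P$ at a complex point $z=\theta+i\zeta$. Restrict $P$ to a real subspace of dimension at most two containing $\theta$ and $\zeta$, in orthonormal coordinates. The restriction is bounded by one when each coordinate lies in $[-R/\sqrt2,R/\sqrt2]$.

A univariate polynomial of degree at most $l$ that is bounded by one on this interval has coefficients at most $C^l$, as its Chebyshev expansion shows. Applying this in each variable bounds the coefficients of the restriction by $C^l$. Its total degree is at most $l$, so
$$|P(z)|\le C^l(1+|z|)^l\le(Cl)^{l/2}e^{|z|^2/8}.$$
The entire function $h(z)=P(z)\exp(-\sum_az_a^2/4)$ therefore satisfies
$$|h(\theta+i\zeta)|\le(Cl)^{l/2}e^{3|\zeta|^2/8}.$$

Define $J(\theta)=\mathbb E[h(\theta+iZ')]$, where $Z'\sim p_0$ is independent of $Z$. This function is real because $Z'$ is symmetric. Since $\mathbb E e^{3|Z'|^2/8}=2^d$, it obeys the stated bound. Finally,
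$$\mathbb E[J(x+Z)]=\mathbb E[h(x+Z+iZ')]=h(x).$$
The last step is the mean value property, since the law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. ∎

**Proof of Lemma 3.** Stirling's formula gives the claim for $\tau_k$. Taking $c_j=R^j/j!$ in (4) and using Cauchy–Schwarz gives $\varepsilon_k\le\tau_k$.

Conversely, apply Lemma 2 with $d=1$, $l=k+1$ and $P(t)=(t/R)^l$, and divide $J$ by its supremum norm. The resulting objective has its first $k$ derivatives equal to zero at $0$. It gains at least $(Cl)^{-l/2}$ between $0$ and $R$. Lemma 1(a) yields $\varepsilon_k\ge(Cl)^{-l/2}$.

The last claim follows by inverting $\varepsilon_{k(\varepsilon)}<\varepsilon\le\varepsilon_{k(\varepsilon)-1}$. ∎

**Proof of Proposition 1.** We use the following case of Theorem 1 of Papini et al. (2019). Given $n$ independent samples from a fixed distribution $Q$ and a payoff in $[0,2]$, truncated importance sampling estimates the mean payoff under $P$ within $C\sqrt{d_2(P\|Q)\log(1/\delta)/n}$, with probability at least $1-2\delta$.

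For the first bound, play the arm $0$ and apply this to the payoff $f+1$, at every point of an $\varepsilon/2$-net. Output the point with the best estimate.

For the second, use a $1/T$-net and blocks of lengths $2^\ell$. Throughout each block, play the best arm according to the preceding block. By a union bound, with probability at least $1-1/T$, the arm of every block $\ell$ has gap at most $C\sqrt{2^{-\ell}d\log T}$. Summing over the blocks proves the claim. ∎

### A.2. Proofs for Section 5

**Proof of Lemma 4.** Bernstein's inequality states that $|q'(0)|\le M\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $M$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ with total variation $\|\nu\|\le M$ and $\int q\,d\nu=q'(0)$ for all such $q$.

Put $h=\eta/k$. Draw $t_1,\dots,t_j$ independently from $|\nu|/\|\nu\|$, and play $y+h\sum_it_iv_i$, which lies in $\mathcal X$. From the return $f$, form
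$$F=\frac{f}{\sqrt{j!}}\Big(\frac{\|\nu\|}{h}\Big)^j\prod_{i=1}^j\frac{d\nu}{d|\nu|}(t_i)\in[-B,B].$$
Its mean is
$$\frac{1}{h^{j}\sqrt{j!}}\int\mu\Big(y+h\sum_it_iv_i\Big)\,d\nu^{\otimes j}(t).$$
If $\mu$ is replaced by its Taylor polynomial of degree $M$ at $y$, this equals $\nabla^j\mu(y)(v_1,\dots,v_j)/\sqrt{j!}$. By (2), the Taylor remainder is at most $\eta^{M+1}\le2^{-M}$. Hence the bias of $F$ is at most $B2^{-M}$.

Round $F$ randomly to $\{-B,B\}$, preserving its mean. The result is within total variation $2^{-M}$ of the exact oracle reply. ∎

**Proof of Lemma 5.** There are $O(L^2)$ updates, each using $d\lceil B^2/\sigma^2\rceil$ calls. This gives the stated cost.

By Chebyshev's inequality, all estimates in step 4 have error at most $\kappa$ with probability $1-O(L/d)$. It therefore suffices to show the following: if $\|A\|_{\rm op}\ge\eta$, one run ends with $|A(v)|\ge3\kappa$ with probability bounded away from zero.

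Write the estimate in an update as $\hat a=a+\sigma\xi$, where $a$ is the exact contraction. Given the past, the coordinates of $\xi$ are independent and centered, with variances at most one.

If $j=1$, then $a=A$, and $|\sigma\xi|\le L^{-3}$ with probability $1-o(1)$. Thus $A(v)\ge\eta-o(1)$, and we take $\kappa=\eta/4$. From now on, let $j\ge2$.

At any time after step 2, let $a_i$ and $\xi_i$ come from the latest update of slot $i$. When $a_i\ne0$, define $u_i=a_i/|a_i|$ and $s_i=|a_i|/\sigma$. Then
$$v_i=\rho_i\Big(u_i+\frac{\xi_i}{s_i}\Big),\qquad \rho_i=\frac{s_i}{1+|s_iu_i+\xi_i|}.\tag{5}$$

*Step 1: initialization.* Just after step 2, $a_i=d^{-(j-1)/2}b_i$, where $b_i$ is the contraction of $A$ with independent sign vectors in the slots other than $i$. The vectors $b_1,\dots,b_j$ are independent. Let $\Sigma_i=\mathbb E[b_ib_i^\top]$.

Choose unit vectors $u^*$ with $A(u^*)=\|A\|_{\rm op}$. Optimality gives $A_i(u^*)=\|A\|_{\rm op}u_i^*$. For every $z$, the number $z^\top\Sigma_iz$ is the squared Frobenius norm of $A$ with $z$ inserted in slot $i$. Hence
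$$z^\top\Sigma_iz\ge\langle A_i(u^*),z\rangle^2\ge\eta^2\langle u_i^*,z\rangle^2.$$
Tensor products preserve the order on positive semidefinite matrices. So $F=A(b_1,\dots,b_j)$ satisfies
$$\mathbb E F^2=\langle A,(\Sigma_1\otimes\dots\otimes\Sigma_j)A\rangle\ge\eta^{2j+2}.$$

The variable $F$ is a polynomial of degree $q=j(j-1)$ in independent signs. Bonami's lemma (O'Donnell, 2014, Chapter 9) states that $\mathbb EF^4\le9^q(\mathbb EF^2)^2$. By the Paley–Zygmund inequality, $|F|\ge\eta^{j+1}/2$ with probability at least $2p$, where $p=9^{-q}/4$.

Also $\mathbb E|b_i|^2\le1$, so $\max_i|b_i|\le D:=\sqrt{j/p}$ with probability at least $1-p$. Since $|F|\le\prod_i|b_i|$, with probability at least $p$ we have
$$|A(u)|\ge\beta:=\frac{\eta^{j+1}}{2D^j},\qquad s_i=L^4|b_i|\ge\beta L^4\quad\text{for all }i.\tag{6}$$

*Step 2: the noise.* For a nonempty set $S$ of slots, let $A[\xi_S]$ be the contraction of $A$ with the current vectors $\xi_l$, $l\in S$. These vectors were generated at distinct deterministic times. Each has conditional second moment matrix at most $I$. Integrating them out from the latest to the earliest gives $\mathbb E\|A[\xi_S]\|_F^2\le1$.

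A run has $O(L)$ updates. By Markov's inequality, with probability $1-O(1/L)$ the following holds throughout the run:
$$\|A[\xi_S]\|_F\le L\ \text{ for all }S\ne\emptyset,\qquad 1+|\xi_l|\le L\sqrt d\ \text{ for all }l.\tag{7}$$
The rest of the proof is deterministic. Assume (6) and (7), and let $d$ be large.

*Step 3: one update.* Put
$$r_l=\min\{s_l/L,\sqrt d\},\qquad r=\min_lr_l,\qquad\omega=2^jL^{-2}.$$
Suppose that $r\ge L^2$ and $|A(u)|\ge\beta/2$, as is true initially. By (5) and (7),
$$\sqrt d\,\rho_l\ge\frac{\sqrt d\,s_l}{s_l+L\sqrt d}\ge\frac{r_l}2\ge1.\tag{8}$$

Consider an update of slot $i$. Substitute (5) and expand by multilinearity:
$$a_i^{\rm new}=A_i(v)=\Big(\prod_{l\ne i}\rho_l\Big)\big(A_i(u)+e\big).$$
Each of the fewer than $2^j$ terms of $e$ is a contraction of some $A[\xi_S]$ with unit vectors, divided by $\prod_{l\in S}s_l\ge L^3$. Thus $|e|\le\omega$. This bound needs no independence between the directions $u_l$ and the noise.

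The new direction $u_i^{\rm new}$ is the normalization of $A_i(u)+e$. Since $|A_i(u)|\ge|A(u)|$,
$$|A(u^{\rm new})|\ge|A_i(u)+e|-|e|\ge|A(u)|-2\omega.\tag{9}$$
Moreover, $|A_i(u)+e|\ge\beta/4$. Using (8) and $j\ge2$,
$$s_i^{\rm new}\ge L^4\,\frac\beta4\prod_{l\ne i}\big(\sqrt d\,\rho_l\big)\ge\frac{\beta L^4r}{8}\ge2Lr.$$
Therefore $r_i^{\rm new}\ge\min\{2r,\sqrt d\}$.

*Step 4: conclusion.* The quantity $r$ never decreases. By (9), the total loss in $|A(u)|$ over a run is $O(L\omega)=o(1)$. The hypotheses of Step 3 thus persist by induction.

Every sweep at least doubles $r$, up to the cap $\sqrt d$. At the end $r=\sqrt d$, so $\rho_l\ge1/2$ by (8). Expanding all $j$ slots as above gives
$$|A(v)|\ge2^{-j}(|A(u)|-\omega)\ge2^{-j}\beta/4.$$
This happens with probability at least $p-o(1)$. We take $\kappa=2^{-j}\beta/12$. ∎

**Proof of Lemma 6.** Write $N=N(d,m)$ and $\lambda=\tau_m^2/N$. For a distribution $\pi$ on $S$, consider the operators
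$$\Gamma=\sum_x\pi(x)\,w_x\otimes w_x,\qquad H=\Gamma+\lambda I$$
on $L^2(p_0)$. The first has finite rank. Choose $\pi$ to maximize $\log\det(I+\Gamma/\lambda)$. First-order optimality gives $\langle w_x,H^{-1}w_x\rangle\le\mathrm{tr}(H^{-1}\Gamma)$ for every $x\in S$.

We have both $H^{-1}\Gamma\preceq I$ and $H^{-1}\Gamma\preceq\Gamma/\lambda$. Split the trace over the range of $\Pi_m$ and its complement. By (3),
$$\langle w_x,H^{-1}w_x\rangle\le N+\tau_m^2/\lambda=2N.$$

Draw the arms $x_t$ independently from $\pi$, and let $\hat\mu(x)$ be the average of $\langle w_x,H^{-1}w_{x_t}\rangle f_t$. Each term is bounded by $2N$. Its second moment is at most $\langle w_x,H^{-1}\Gamma H^{-1}w_x\rangle\le2N$. Its mean is
$$\langle w_x,H^{-1}\Gamma J\rangle=\mu(x)-\lambda\langle w_x,H^{-1}J\rangle.$$
By Cauchy–Schwarz, the last term has absolute value at most $\sqrt{2N\lambda}\le2\tau_m$. Bernstein's concentration inequality and a union bound over $S$ finish the proof. ∎

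### A.3. Two tools for lower bounds

All hard instances have returns in $\{-1,1\}$. For two such variables with means $a$ and $a'$, comparison with the $\chi^2$ divergence gives
$$\mathrm{kl}(a,a')\le\frac{(a-a')^2}{1-a'^2}.\tag{10}$$
If $U$ is uniform on the unit sphere and $x\in\mathcal X$, then
$$\mathbb E\langle U,x\rangle^{2l}=\frac{|x|^{2l}(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\le R^{2l}\Big(\frac{2l}d\Big)^l.\tag{11}$$

**Lemma 7.** *Consider instances indexed by a random variable $U$, with objectives $\mu_U=a+h_U$, where $a\in[-1,1]$ is constant. Suppose that $|\mu_U|\le\chi<1$ on $\mathcal X$. Suppose also that, for some $\gamma>0$,*
$$\max_{\mathcal X}h_U\ge\varepsilon+\gamma\ \text{ for every }U,\qquad\sup_{x\in\mathcal X}\mathbb E[h_U(x)^2]\le s^2\le\gamma^2/6.$$
*Then $n_{\rm hid}(\varepsilon,d)\ge(1-\chi^2)/(2s^2)$.*

*Proof.* Take a successful algorithm with $n$ episodes. Let $\mathbb P_U$ be the law of its history and output on instance $U$, and let $\mathbb P_0$ be this law when $J\equiv a$.

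Success implies $h_U(\hat x)\ge\gamma$. Since $\mathbb P_0$ does not depend on $U$, this event has average $\mathbb P_0$-probability at most $s^2/\gamma^2\le1/6$. Hence the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_U)$ over $U$ is at least $1/2$.

By the chain rule, (10) and Fubini's theorem, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_U)$ is at most $ns^2/(1-\chi^2)$. Pinsker's and Jensen's inequalities give the result. ∎

**Lemma 8.** *Let $U$ be uniform on the unit sphere, or let $U\sim\mathcal N(0,I/d)$. If a random $\hat x\in\mathcal X$ satisfies $\mathbb P(|\langle U,\hat x\rangle|\ge\gamma)\ge1/2$, then the mutual information obeys $I(U;\hat x)\ge\gamma^2d/(4R^2)-2$.*

*Proof.* Under the product of the marginals, the event has probability at most $q=2e^{-\gamma^2d/(2R^2)}$. Data processing gives $I(U;\hat x)\ge\frac12\log(1/q)-\log2$. ∎

### A.4. Proof of Theorem 1

In this proof, constants may depend on $\varepsilon$.

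**Upper bound with hidden samples.** Choose $\eta<\min\{1/2,R\}$ so small that
$$\varepsilon_k+\big(C_k\sqrt{k!}+4\big)\eta\le\varepsilon.$$
Run Algorithm 2, using Lemma 4 with $M=\lceil(\bar k+1)\log_2d\rceil$. Then $B=O(\log^kd)$.

*Cost.* We always have $\dim V\le kQ$. Hence the sizes of the nets and the number of searches are bounded independently of $d$. By Lemma 5, the algorithm uses $O(d^{\bar k}\log^{2k+10}d)$ episodes.

*Good event.* Each simulated call is within $d^{-\bar k-1}$ of an exact call in total variation. We may therefore couple the run to one with exact oracles, with failure probability $o(1)$. By (2), every searched form has Frobenius norm at most one. So, with probability $1-o(1)$, every search satisfies the conclusion of Lemma 5 and every average in step 5 has error at most $\eta$. We work on this event.

*Termination.* Let $J_V$ be the conditional expectation of $J(Z)$ given the projection of $Z$ onto $V$. Then $\|J_V\|^2\le1$ in $L^2(p_0)$. Suppose a search at $y\in V$ returns $v_1,\dots,v_j\in V^\perp$, and let $V'=V+\mathrm{span}(v_1,\dots,v_j)$.

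For $z\in V^\perp$ we have $w_{y+z}=w_yw_z$. Consequently,
$$\nabla^j\mu(y)(v_1,\dots,v_j)=\langle J,w_y\Psi\rangle,\qquad\Psi=\partial_{t_1}\cdots\partial_{t_j}w_{\sum_it_iv_i}\Big|_{t=0}.$$
The function $\Psi$ depends only on the variables $\langle v_i,Z\rangle$. It has mean zero, because every weight has mean one. Differentiating $\langle w_z,w_{z'}\rangle=e^{\langle z,z'\rangle}$ shows that $\|\Psi\|^2$ is the permanent of the Gram matrix of the $v_i$, which is at most $j!$.

By independence of orthogonal Gaussian coordinates, $w_y\Psi$ is orthogonal to all square-integrable functions of the projection onto $V$, and its norm is at most $e^{R^2/2}\sqrt{j!}$. It is also a function of the projection onto $V'$. Therefore
$$\kappa_*\sqrt{j!}\le|\langle J_{V'}-J_V,w_y\Psi\rangle|\le e^{R^2/2}\sqrt{j!}\,\|J_{V'}-J_V\|.$$
By Pythagoras, $\|J_{V'}\|^2\ge\|J_V\|^2+\kappa_*^2e^{-R^2}$. This cannot happen $Q$ times. Hence, in the last execution of step 3, every search returns "small".

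*Accuracy.* Write an optimal arm as $x^*=y^*+ru$, with $y^*\in V$, $u$ a unit vector in $V^\perp$ and $0\le r\le R$. Some $y\in Y$ is within $2\eta$ of $y^*$. The searches at $y$ certify that $|\nabla^j\mu(y)(u,\dots,u)|\le\eta\sqrt{k!}$ for $1\le j\le k$. The Lipschitz property and Lemma 1(a) give
$$\mu^*\le\mu(y+ru)+2\eta\le\mu(y)+\varepsilon_k+\big(C_k\sqrt{k!}+2\big)\eta.$$
Step 5 loses at most another $2\eta$, so the output is $\varepsilon$-optimal.

**Lower bound $d^k$.** Take $g$ and $\phi$ from Lemma 1(b) with $k-1$ in place of $k$. Let $U$ be uniform on the unit sphere, and let $J_U(\theta)=g(\langle U,\theta\rangle)$. Then $\mu_U(x)=\phi(\langle U,x\rangle)$.

The function $g$ is not almost everywhere constant, so $\chi:=\max_{|t|\le R}|\phi(t)|<1$. Taylor's theorem and (2) give $|\phi(t)-\phi(0)|\le|t|^k$. By (11), Lemma 7 applies for large $d$ with
$$a=\phi(0),\qquad\gamma=\varepsilon_{k-1}-\varepsilon,\qquad s^2=R^{2k}(2k/d)^k.$$
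It yields $n_{\rm hid}\ge cd^k$.

**Episodes chosen in advance.** Use the same instances. Since $\phi$ is $1$-Lipschitz, success implies $|\langle U,\hat x\rangle|\ge\gamma$. Lemma 8 then requires $I(U;\hat x)\ge cd$. The played arms are now independent of $U$, so (10) gives
$$I(U;\hat x)\le\mathbb E\,\mathrm{KL}(\mathbb P_U\|\mathbb P_0)\le\frac{ns^2}{1-\chi^2}.$$
Hence $n\ge cd^{k+1}$.

**Lower bound $d^2$.** This is needed only for $k=1$, but it holds for every $\varepsilon<\varepsilon_0$. Start from Lemma 1(b) at degree zero. Convolve $g$ with a narrow Gaussian and shrink it slightly. We obtain a Lipschitz function $g$ with $\|g\|_\infty<1$ and $\phi(R)-\phi(0)\ge\varepsilon+2\gamma$, for some $\gamma>0$.

Let $U\sim\mathcal N(0,I/d)$ and $J_U(\theta)=g(\langle U,\theta\rangle)$. Then
$$\mu_U(x)=\mathbb E_G\big[g(\langle U,x\rangle+|U|G)\big].$$
This is $C$-Lipschitz in $U$, and it differs from $\phi(\langle U,x\rangle)$ by at most $C\big||U|-1\big|$. Since $|U|\to1$ in probability, a successful algorithm has $|\langle U,\hat x\rangle|\ge\gamma$ with probability at least $1/2$, for large $d$. Lemma 8 gives $I(U;\hat x)\ge cd$.

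We bound this information through the Fisher information, as in Aras et al. (2019). The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a law with smooth enough density $q$ relative to $\mathcal N(0,I/d)$ has relative entropy at most $\frac1{2d}\mathbb E_q|\nabla\log q|^2$. A Lipschitz $\log q$ suffices. Apply it to the posterior of $U$ given the history and the algorithm's random seed. Averaging yields
$$I(U;\hat x)\le\frac1{2d}\,\mathbb E\Big|\sum_{t=1}^n\frac{f_t\,\nabla_U\mu_U(x_t)}{1+f_t\,\mu_U(x_t)}\Big|^2\le\frac{Cn}d.$$
The last step holds because, given $U$, the summands are bounded martingale differences. Hence $n\ge cd^2$.

**Visible samples.** The upper bound follows from Proposition 1. For the lower bound, use the last family of instances. Given the past, $(x_t,\theta_t)$ is independent of $U$, and $f_t$ is binary. Thus $I(U;\hat x)\le n\log2$, and Lemma 8 gives $n\ge cd$. ∎

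### A.5. Proof of Theorem 2

We use three elementary properties of $N(d,m)$. First,
$$(1+d/m)^m\le N(d,m)\le e^m(1+d/m)^m.\tag{12}$$
Second, $\log N(d,m)=\sum_{i=1}^m\log(1+d/i)$ has decreasing increments in $m$. So, for $1\le l\le m$,
$$\frac lm\log N(d,m)\le\log N(d,l)\le\log N(d,m).\tag{13}$$
Third, $d\log m=N(d,m)^{o(1)}$ as $m\to\infty$, uniformly in $d$. To see this, fix $l$ and let $m\ge l$. If $d\ge l^2$, then $N(d,m)\ge N(d,l)\ge d^{l/2}$. The remaining dimensions are bounded, and $N(d,m)\ge m+1$ always holds.

**Upper bound.** Put $\alpha=\varepsilon/40$, and let $m$ be the least integer with $\tau_m\le\alpha$. By Lemma 3, $m\sim k$.

Let $S$ be an $R/(2m^2)$-net of $\mathcal X$ with $|S|\le(5m^2)^d$. The inequality of Kellogg (1928) states that $\max_{\mathcal X}|\nabla P|\le(m^2/R)\max_{\mathcal X}|P|$ for polynomials of degree at most $m$. It implies
$$\max_{\mathcal X}|P|\le2\max_S|P|.\tag{14}$$

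Apply Lemma 6 on $S$ with $\delta=1/3$. On its success event, $|\hat\mu-\mu_m|\le4\alpha$ on $S$. Choose any polynomial $P$ of degree at most $m$ with $|P-\hat\mu|\le4\alpha$ on $S$. By (14), $|P-\mu_m|\le16\alpha$ on $\mathcal X$, so $|P-\mu|\le17\alpha$ there. A maximizer of $P$ is thus $\varepsilon$-optimal, and
$$n_{\rm hid}(\varepsilon,d)\le C\varepsilon^{-2}N(d,m)\,d\log m.$$
Together with (13) and the third property, this gives both upper bounds.

**Lower bound.** Fix $\zeta\in(0,1)$ and put $l=\lfloor(1-\zeta)k\rfloor$. By Lemma 3, $\log(1/\varepsilon)\sim\frac12k\log k$. Hence, for small $\varepsilon$ and with $C$ the constant of Lemma 2,
$$2\varepsilon\,e^{R^2/4}\,2^{k\sqrt{\log k}}(Cl)^{l/2}\le\tfrac12.\tag{15}$$
In both cases below, we apply Lemma 7 with $a=0$, $\chi=1/2$ and $\gamma=\varepsilon$.

*Case $d\le k\sqrt{\log k}$.* Consider the space of functions $P(x)e^{-|x|^2/4}$ on $\mathcal X$, with $\deg P\le l$. Its dimension is $N=N(d,l)$.

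The theorem of Kiefer & Wolfowitz (1960) provides a finitely supported distribution $\pi$ on $\mathcal X$ with the following properties. The $L^2(\pi)$ inner product is nondegenerate on this space. Its reproducing kernel satisfies $K(x,x)\le N$ on $\mathcal X$, with equality on the support of $\pi$.

Draw $U\sim\pi$, and put $h_U(x)=2\varepsilon K(x,U)/N$. Then $h_U(U)=2\varepsilon$, and $|h_U|\le2\varepsilon$ on $\mathcal X$. By the reproducing property,
$$\mathbb E[h_U(x)^2]=4\varepsilon^2K(x,x)/N^2\le4\varepsilon^2/N.$$
The polynomial factor of $h_U$ is bounded by $2\varepsilon e^{R^2/4}$ on $\mathcal X$. By Lemma 2 and (15), $h_U$ is the objective of an instance with $|J_U|\le1/2$. Since $N\to\infty$, Lemma 7 gives
$$n_{\rm hid}(\varepsilon,d)\ge c\,\varepsilon^{-2}N(d,l).$$
This also proves the lower bound for fixed $d$.

*Case $d>k\sqrt{\log k}$.* Let $h(t)=2\varepsilon e^{(R^2-t^2)/4}(t/R)^l$. By Lemma 2 in dimension one and (15), $h(t)=\mathbb E[g(t+G)]$ for some $g$ with $|g|\le1/2$.

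Let $U$ be uniform on the unit sphere, and let $J_U(\theta)=g(\langle U,\theta\rangle)$. The objective $h_U(x)=h(\langle U,x\rangle)$ equals $2\varepsilon$ at $RU$. By (11), $\mathbb E[h_U(x)^2]\le C\varepsilon^2(2l/d)^l$. Lemma 7 gives
$$n_{\rm hid}(\varepsilon,d)\ge c\,\varepsilon^{-2}\Big(\frac d{2l}\Big)^l=\varepsilon^{-2}N(d,l)^{1-o(1)}.$$
The equality follows from (12), because $d/l\to\infty$ uniformly in this case.

In both cases, (13) yields $\log(\varepsilon^2n_{\rm hid})\ge(1-\zeta-o(1))\log N(d,k)$, uniformly in $d$. Since $\zeta$ is arbitrary, the theorem follows. ∎

### A.6. Proof of Theorem 3

It suffices to treat sequences of pairs $(T,d)$ along which $T\to\infty$ and $b\to b_\infty\in[1,\infty]$. Suppose $m\sim a\log T/\log\log T$ for a constant $a>0$. If $b_\infty<\infty$, Lemma 3 and (12) give
$$\tau_m=T^{-a/2+o(1)},\qquad N(d,m)=T^{a(b_\infty-1)+o(1)}.\tag{16}$$
If $b_\infty=\infty$, then $\log N(d,m)/\log T\to\infty$.

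**Upper bound.** Let $S_1$ be a $1/T$-net of $\mathcal X$ with $\log|S_1|\le Cd\log T$. In phase $\ell\ge1$, apply Lemma 6 to $S_\ell$ with $\alpha_\ell=2^{-\ell}$ and $\delta=T^{-2}$. Keep in $S_{\ell+1}$ the arms whose estimates are within $2(\alpha_\ell+2\tau_m)$ of the largest. Stop after $T$ episodes.

With probability at least $1-1/T$, all completed phases are accurate. Then the best arm of the net is never removed, and every arm of $S_\ell$ has gap at most $8\alpha_\ell+8\tau_m+1/T$.

Put $\Lambda=N(d,m)\,d\log T$. Phase $\ell$ lasts at most $\min\{T,C\Lambda\alpha_\ell^{-2}\}$ episodes. Summing two geometric series,
$$\mathrm{Reg}_{\rm hid}(T,d)\le3+8T\tau_m+8\sum_\ell\min\{T\alpha_\ell,\ C\Lambda/\alpha_\ell\}\le C\big(T\tau_m+\sqrt{T\Lambda}\big).$$
If $b_\infty<\infty$, then $d=T^{o(1)}$. Taking $a=1/b_\infty$ in (16) makes both terms $T^{1-1/(2b_\infty)+o(1)}$. If $b_\infty=\infty$, the trivial bound $2T$ suffices.

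**Lower bound.** Fix $a>1/b_\infty$ and put $\varepsilon=T^{-a/2}$. By Lemma 3, $k(\varepsilon)\sim a\log T/\log\log T$. Theorem 2 and the estimates above give
$$\frac{\log n_{\rm hid}(\varepsilon,d)}{\log T}\to ab_\infty>1.$$
Thus $n_{\rm hid}(\varepsilon,d)>T$ for large $T$.

Suppose an algorithm had expected regret at most $T\varepsilon/3$ on every instance. By Markov's inequality, the arm played in a uniformly random episode would be $\varepsilon$-optimal with probability at least $2/3$. This would give $n_{\rm hid}(\varepsilon,d)\le T$, a contradiction.

Hence $\mathrm{Reg}_{\rm hid}(T,d)\ge T^{1-a/2}/3$ for large $T$. Letting $a$ decrease to $1/b_\infty$ completes the proof. ∎
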